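\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{theo}{Theorem}
\newtheorem{pb}{Problem}
\newcommand{\tp}{\intercal}
\newcommand{\E}{\mathrm{E}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\bReg}{\bar{\mathcal{R}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bW}{\mathbf{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\VVEC}{vec}

\title{\LARGE \bf The Cost of an Unknown Model in Decentralized Control\\ with Substitutable Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the model is known, LQG controllers that can substitute for one another lose nothing by being decentralized. We show that one unknown entry of the state matrix can destroy this equivalence. We consider state feedback with additive actions, a known input matrix and standard Gaussian noise, and we study the minimax regret over a small neighborhood of a known state matrix. In the fully actuated minimum variance problem, the regret over $T$ steps is $O(\log T)$ if, for each unknown entry, some controller observes both coordinates that the entry links. Otherwise it is $\Theta(\sqrt T)$. If all entries are unknown and the $d$ coordinates are partitioned among two or more controllers, the regret for large $T$ is $(d-d_{\max})\sqrt{dT}$ up to absolute constants, where $d_{\max}$ is the largest block size. The lower bounds cover all nonlinear and randomized strategies, including those that signal through the plant. We also treat controllable plants with a partitioned state, in which every subsystem is directly actuated and every parameter direction changes the optimal gain. For these, a test on local autocovariances decides between $O(\log^2T)$ and $\Theta(\sqrt T)$.
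\end{abstract}

\section{Introduction}

Decentralized linear quadratic Gaussian (LQG) problems are hard in general because actions can carry messages \cite{wits}. Most solvable cases rest on a property of the information structure, such as partial nestedness \cite{hochu}. Asghari and Nayyar \cite{an16,an17} found a solvable case of a different kind. If each controller can reproduce the effect of any joint action, then the centralized control law splits into one term per sensor, and each term can be applied by the owner of that sensor. A whole family of information structures, from local state feedback to complete sharing, then has the same optimal cost \cite[Corollary 1]{an16}.

This paper asks how much of that conclusion survives when the state matrix has to be learned. For a single controller that knows the input matrix, learning is cheap: the excess cost over $T$ steps, or regret, is logarithmic or polylogarithmic in $T$ \cite{lai,cassel,jedra}. Now consider
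\[
X_{t+1}=\begin{bmatrix}0&\theta\\0&0\end{bmatrix}X_t+U^1_t+U^2_t+W_t
\]
with cost $|X_t|^2$, where controller $i$ observes coordinate $i$ and chooses $U^i_t\in\mathbb{R}^2$. Controller 2 has to cancel the coupling $\theta$. To first order, its error appears only as a correlation between two signals that nobody observes together. The controllers can exchange data through the plant, but they pay for every signal. We prove that no strategy keeps the worst-case regret below order $\sqrt T$.

Our results concern standard Gaussian noise, a known input matrix and a small set of possible state matrices. (i) For the fully actuated minimum variance problem, we classify all information structures in which each controller observes a fixed set of coordinates. The family that was equivalent under a known model splits into a class with regret $O(\log T)$ and a class with regret $\Theta(\sqrt T)$. (ii) For the same problem with local state feedback and all entries unknown, we find the dependence on all dimensions up to absolute constants. (iii) For local state feedback and general plants that satisfy Assumption \ref{as:gen}, we give an exact criterion for polylogarithmic regret.

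Centralized $\sqrt T$ lower bounds \cite{cassel,sf,zs,liu} exploit parameters that the optimal policy leaves unidentified. That mechanism is absent here, since the full state trajectory identifies the state matrix at the usual rate. In decentralized learning, \cite{aon} proves a linear lower bound for decoupled subsystems between which no information can pass. The $\tilde O(\sqrt T)$ upper bounds of \cite{aon,ye} treat unknown input matrices, for which the centralized rate is already $\sqrt T$. We know of no earlier separation between centralized and decentralized regret rates for LQG controllers that can signal to each other.

Our proofs build on two ideas from the literature. From Ziemann and Sandberg \cite{zs} we take the plan of bounding Fisher information by regret and then applying the van Trees inequality. From Hadar, Liu, Polyanskiy and Shayevitz \cite{hlps} we take the principle that $k$ bits of interaction give only $O(k)$ Fisher information about a correlation; see \cite{st,rya} for vector versions. Those works assume independent samples and a separate communication link. In a control loop, the same private measurement is both the sample and the channel output. Our main technical step, Lemma \ref{lem:key}, separates these two roles.

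\subsection{Notation}
We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. For a random vector or matrix, $\|X\|_r=(\E|X|^r)^{1/r}$. Entries and blocks are written $X[a]$, $X[S]$ and $A[S,S']$, and $e_a$ is the $a$th unit vector. The operator $\VVEC$ stacks vectors, and $X_{1:t}=\VVEC(X_1,\ldots,X_t)$. Mutual information, in nats, is $\MI(\cdot\,;\cdot)$.

\section{Substitutable Actions with an Unknown Model}

\subsection{System Model}
There are $n$ controllers. The state $X_t\in\mathbb{R}^d$ evolves as
\begin{equation}
X_{t+1}=AX_t+BU_t+W_t,\qquad U_t=\sum_{i=1}^nU^i_t,
\end{equation}
where $X_1=W_0$ and $W_0,\ldots,W_T$ are independent $\mathcal N(0,I)$ vectors. The cost will also depend on the actions only through $U_t$, so the substitutability assumption of \cite{an16} holds. The state matrix is
\[
A=A(\theta)=A_0+\sum_{l=1}^m\theta_lE_l,\qquad\theta\in[-\rho,\rho]^m,
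\]
and everything except $\theta$ is known.

The cost weights satisfy $Q\succ0$, $R\succeq0$ and $R+B^\tp B\succ0$, and $(A(\theta),B)$ is stabilizable. Let $P$ be the stabilizing solution of the algebraic Riccati equation, and set $\Psi=R+B^\tp PB$ and $K=-\Psi^{-1}B^\tp PA$. These matrices are smooth in $\theta$. The total cost is
\[
\mathcal J=\E\Big[\sum_{t=1}^T(X_t^\tp QX_t+U_t^\tp RU_t)+X_{T+1}^\tp PX_{T+1}\Big].
\]
As in \cite{zs}, the terminal weight is chosen to make the optimal gain time-invariant.

\subsection{Information Structure}
Controller $i$ observes a nonempty set $O^i$ of coordinates, and these sets cover $\{1,\ldots,d\}$. It chooses
\[
U^i_t=g^i_t\big(X_1[O^i],\ldots,X_t[O^i],\omega\big),
\]
where $\omega$ is common randomness independent of the noise. The maps $g^i_t$ are arbitrary measurable functions. They may depend on $T$ but not on $\theta$. We speak of \emph{local state feedback} when the sets $O^i$ are disjoint. The case $n=1$ is the centralized problem.

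\begin{defn}
A pair $(a,b)$ of coordinates is \emph{jointly observed} if some $O^i$ contains both. Two nonempty sets $S,S'$ of coordinates are \emph{separated} if no $O^i$ meets both.
\end{defn}

Completing the square shows that $\mathcal J-(T+1)\tr P$ equals
\begin{equation}\label{eq:regret}
\Reg_T(g,\theta)=\sum_{t=1}^T\E\big[(U_t-KX_t)^\tp\Psi(U_t-KX_t)\big].
\end{equation}
If $\theta$ is known, this quantity can be made zero under each of our information structures: for every $b$, one observer of $b$ applies $Ke_bX_t[b]$ \cite[Theorem 1]{an16}. Thus \eqref{eq:regret} is the regret against both the centralized and the decentralized optimum.

\begin{pb}
Determine the growth in $T$ of
\[
\Reg^*_T=\inf_g\ \sup_{\theta\in[-\rho,\rho]^m}\Reg_T(g,\theta).
\]
\end{pb}

\subsection{Regret and Information}
The first lemma is an infinitesimal form of the inequality in \cite[eq.~(10)]{hlps}. We give a direct proof that uses only conditional independence.

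\begin{lem}\label{lem:det}
Let $\xi,\eta$ be independent standard Gaussian vectors in $\mathbb{R}^\ell$ that are also conditionally independent given $\Pi$. If $\|H\|\le1$, then
\[
\E\big[(\E[\xi|\Pi]^\tp H\eta)^2\big]\le2\MI(\xi;\Pi)+2\MI(\eta;\Pi).
\]
\end{lem}
\begin{proof}
Assume that the right side is finite. The left side is convex in $H$, and $H$ is a convex combination of orthogonal matrices. So we may take $H$ orthogonal and then, replacing $\eta$ by $H\eta$, take $H=I$. Let $\bar\xi,\bar\eta$ and $C_\xi,C_\eta$ be the conditional means and covariances given $\Pi$. The two independence assumptions give
\begin{align*}
\ell=\E(\xi^\tp\eta)^2&=\E\tr\big[(C_\xi+\bar\xi\bar\xi^\tp)(C_\eta+\bar\eta\bar\eta^\tp)\big]\\
&\ge\E\tr(C_\xi C_\eta)+\E(\bar\xi^\tp\eta)^2.
\end{align*}
Applying $x\ge1+\log x$ to the eigenvalues of $C_\xi C_\eta$ yields
\[
\tr(C_\xi C_\eta)\ge\ell+\log\det C_\xi+\log\det C_\eta.
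\]
The Gaussian law maximizes entropy for a given covariance, so $\E\log\det C_\xi\ge-2\MI(\xi;\Pi)$. The same holds for $\eta$, and the lemma follows.
\end{proof}

Fix $\theta$ and the strategies. Put $F=A+BK$, $Z_0=0$ and $Z_t=B(U_t-KX_t)$, so that $X_{t+1}=FX_t+Z_t+W_t$. With $\bX=X_{1:T+1}$, $\bZ=Z_{0:T}$ and $\bW=W_{0:T}$, this reads
\[
L\bX=\bZ+\bW,
\]
where $L$ has blocks $I$ on its diagonal and $-F$ on its subdiagonal. Let $\varepsilon=1/(\sqrt2(1+\|F\|))$. Then $\Xi=(I-\varepsilon^2LL^\tp)/2\succeq I/4$, and we may generate the noise as
\begin{equation}\label{eq:split}
\bW=\varepsilon L\zeta+N+N',
\end{equation}
with $\zeta\sim\mathcal N(0,I)$ and $N,N'\sim\mathcal N(0,\Xi)$ independent. Let $\zeta^a\in\mathbb{R}^{T+1}$ collect coordinate $a$ of the blocks $\zeta_0,\ldots,\zeta_T$, and let $\zeta^S=(\zeta^a)_{a\in S}$. In the next proof, $\zeta$ serves as private data and $N,N'$ as the noise of a public channel.

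\begin{lem}\label{lem:key}
Let $S,S'$ be separated sets of sizes $p,q$. Let $Y$ consist of $\omega$ and the trajectories of all coordinates outside $S$. If $\|H_{ab}\|\le1$ for all $a,b$, then
\[
\sum_{a\in S,\,b\in S'}\big\|\E[(\zeta^a)^\tp H_{ab}\zeta^b\,|\,Y]\big\|_2^2\le4(p+q)\,\E|\bZ|^2.
\]
\end{lem}
\begin{proof}
By conditioning on $\omega$, we may take the strategies to be deterministic. Assume $\E|\bZ|^2<\infty$. Separation allows us to write $\bZ=\alpha+\beta$, where $\alpha_t$ is a function of the coordinates of $X_{1:t}$ outside $S'$, and $\beta_t$ is a function of those outside $S$. Define
\[
\Pi^1=\alpha+N,\qquad\Pi^2=\beta+N',
\]
and let $\Pi$ consist of $\Pi^1$, $\Pi^2$ and all $\zeta^a$ with $a\notin S\cup S'$. By \eqref{eq:split},
\begin{equation}\label{eq:recon}
\bX=\varepsilon\zeta+L^{-1}(\Pi^1+\Pi^2).
\end{equation}
Through \eqref{eq:recon}, regard $\alpha$ as a function of $(\zeta^S,\Pi)$ and $\beta$ as a function of $(\zeta^{S'},\Pi)$. Their blocks at time $t$ involve only earlier blocks of $\Pi^1,\Pi^2$. For fixed $\zeta$, the map $(N,N')\mapsto(\Pi^1,\Pi^2)$ therefore preserves Lebesgue measure. If $f$ is the density of $N$, the density of $(\Pi^1,\Pi^2)$ given $\zeta$ is
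\[
f(\pi^1-\alpha)\,f(\pi^2-\beta).
\]
This product form shows that $\zeta^S$ and $\zeta^{S'}$ are conditionally independent given $\Pi$.

By the same argument, $f(\pi^1-\alpha)f(\pi^2+\alpha)$ is a probability density in $(\pi^1,\pi^2)$. It does not depend on $\zeta^{S'}$. Now $\MI(\zeta^{S'};\Pi)$ is at most the information between $\zeta^{S'}$ and $(\Pi^1,\Pi^2)$ given the rest of $\zeta$, which is at most the expected divergence from this reference density. Hence
\begin{align*}
\MI(\zeta^{S'};\Pi)&\le\E\log\frac{f(N')}{f(N'+\bZ)}\\
&=\E[\bZ^\tp\Xi^{-1}N']+\tfrac12\E[\bZ^\tp\Xi^{-1}\bZ].
\end{align*}
Block $t$ of $\Xi^{-1}N'$ is uncorrelated with the other blocks of $N'$, and so it is independent of them and of $(\zeta,N)$. Since $Z_t$ depends only on earlier blocks of $(\zeta,N,N')$, the first term vanishes. Thus $\MI(\zeta^{S'};\Pi)\le2\E|\bZ|^2$. By symmetry, $\MI(\zeta^S;\Pi)\le2\E|\bZ|^2$.

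By \eqref{eq:recon}, $Y$ is a function of $(\zeta^{S'},\Pi)$. Given this pair, the mean of $(\zeta^a)^\tp H_{ab}\zeta^b$ is $\E[\zeta^a|\Pi]^\tp H_{ab}\zeta^b$. Jensen's inequality and Lemma \ref{lem:det} bound the $(a,b)$ term of the sum by $2\MI(\zeta^a;\Pi)+2\MI(\zeta^b;\Pi)$. The vectors $\zeta^a$ are independent, so $\sum_{a\in S}\MI(\zeta^a;\Pi)\le\MI(\zeta^S;\Pi)$, and likewise for $S'$. Summing completes the proof.
\end{proof}

Only the sum $\bZ$ enters this bound. Large individual actions that cancel each other are therefore covered.

Next, let $\theta$ be random, with independent coordinates of density $\delta^{-1}\cos^2(\pi x/2\delta)$ on $[-\delta,\delta]$, where $\delta\le\rho$. The average regret $\bReg=\E\Reg_T(g,\theta)$ is at most the worst-case regret, and we may assume that it is finite. The gradient in $\theta$ of the log-likelihood of $\bX$ given $\omega$ has entries
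\[
\Lambda_l=\sum_{t=1}^TW_t^\tp E_lX_t.
\]
For a function $Y$ of $(\bX,\omega)$, let $\mathcal F(Y)=\|\E[\Lambda|\theta,Y]\|_2^2$. We use the van Trees inequality \cite{gl} in the following form.

\begin{lem}\label{lem:vt}
Every bounded estimator $\hat\theta(Y)$ satisfies
\[
\E|\hat\theta-\theta|^2\ge\frac{m^2}{m\pi^2/\delta^2+\mathcal F(Y)}.
\]
\end{lem}
\begin{proof}
Let $\mu$ be the prior density. For any strategies, the likelihood is a product of Gaussian densities whose means are affine in $\theta$. Integration by parts in $\theta$ gives
\[
m=\E[(\hat\theta-\theta)^\tp(\nabla\log\mu+\Lambda)].
\]
Replace $\Lambda$ by $\E[\Lambda|\theta,Y]$ and apply the Cauchy--Schwarz inequality, using $\E[\Lambda|\theta]=0$ and $\E|\nabla\log\mu|^2=m\pi^2/\delta^2$.
\end{proof}

The last lemma extracts a gain estimate from a nonlinear control law. The estimate does not use the conditional mean of the state, which a controller may not know.

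\begin{lem}\label{lem:gain}
Let $0<\sigma<1$. To each measurable $\psi:\mathbb{R}^q\to\mathbb{R}^p$ one can assign a matrix $G(\psi)$ such that, for all $M,v,z$ and $\xi\sim\mathcal N(z,I)$,
\[
\E|\psi(\xi)-M\xi-v|^2\ge\sigma^{q+2}e^{-\frac{|z|^2}{2(1-\sigma^2)}}|G(\psi)-M|^2.
\]
\end{lem}
\begin{proof}
Let $\xi'\sim\mathcal N(0,\sigma^2I)$. Minimizing a quadratic shows that the density of $\xi$ is everywhere at least $\sigma^q\exp(-|z|^2/(2-2\sigma^2))$ times that of $\xi'$. If $\E|\psi(\xi')|^2=\infty$, the left side is infinite and we set $G=0$. Otherwise set $G=\sigma^{-2}\E[\psi(\xi')\xi'^\tp]$. Bessel's inequality gives $\E|\psi(\xi')-M\xi'-v|^2\ge\sigma^2|G-M|^2$.
\end{proof}

\section{The Minimum Variance Problem}

\subsection{System Model}
In this section $B=Q=I$ and $R=0$. Then $P=\Psi=I$, $K=-A$ and $F=0$, so
\[
X_{t+1}=Z_t+W_t,\qquad\Reg_T=\E|\bZ|^2.
\]
The matrix $A_0$ is arbitrary, and the unknown entries form a set $\Omega$ of pairs. We regard $\theta$ as a $d\times d$ matrix supported on $\Omega$, with entries in $[-\rho,\rho]$, and $A=A_0+\theta$. Let $d_{\max}=\max_i|O^i|$ and $d'=d-d_{\max}$. In this section $C$ denotes absolute constants, while $O(\cdot)$ may hide dependence on $d$.

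\subsection{Main results}

\begin{theo}\label{th:lower}
In the minimum variance problem, let $S,S'$ be separated sets of sizes $p,q$ with $S\times S'\subseteq\Omega$. Then, for every $A_0$ and every $\rho>0$,
\[
\liminf_{T\to\infty}\frac{\Reg^*_T}{\sqrt T}\ge\frac{pq}{5\sqrt{p+q}}.
\]
\end{theo}

\begin{theo}\label{th:upper}
In the minimum variance problem, let $\rho\le1/(4d)$.
\begin{enumerate}
\item If every pair in $\Omega$ is jointly observed, then $\Reg^*_T\le C|\Omega|\log T$ for $T\ge2$.
\item For every $\Omega$, $\limsup_{T\to\infty}\Reg^*_T/\sqrt T\le Cd'\sqrt d$.
\end{enumerate}
\end{theo}

If $(a,b)$ is not jointly observed, then $\{a\}$ and $\{b\}$ are separated. The two theorems therefore classify our information structures.

\begin{cor}\label{cor:class}
In the minimum variance problem with $0<\rho\le1/(4d)$, $\Reg^*_T=O(\log T)$ if every pair in $\Omega$ is jointly observed, and $\Reg^*_T=\Theta(\sqrt T)$ otherwise.
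\end{cor}

\begin{cor}\label{cor:dim}
In the same setting, assume local state feedback with $n\ge2$, and let all entries be unknown. Then every limit point of $\Reg^*_T/\big((d-d_{\max})\sqrt{dT}\big)$ lies in $[1/20,C]$.
\end{cor}
\begin{proof}
Add blocks $O^i$ to $S$ until $|S|\ge d'/2$. Then $|S|<d'/2+d_{\max}$, so the complement $S'$ has more than $d'/2$ elements. One of the two sets has at least $d/2$ elements, which gives $pq\ge dd'/4$. Apply Theorems \ref{th:lower} and \ref{th:upper}.
\end{proof}

\begin{rem}
With a known model, the centralized cost is attained as soon as every coordinate is observed. With all entries unknown, the centralized regret rate requires every \emph{pair} to be observed, and hence $\sum_i|O^i|^2\ge d^2$.
\end{rem}

\subsection{Proof of Theorem \ref{th:lower}}
Set the entries of $\theta$ outside $S\times S'$ to zero, and put the prior of Lemma \ref{lem:vt} on the other $m=pq$ entries. Let $Y$ be as in Lemma \ref{lem:key}.

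\emph{Step 1: regret bounds information.} For $a\in S$ and $b\in S'$,
\[
\Lambda[a,b]=\sum_{t=1}^TW_t[a]Z_{t-1}[b]+\sum_{t=1}^TW_t[a]W_{t-1}[b].
\]
The first sum has orthogonal terms, and its second moments add up over $(a,b)$ to at most $p\bReg$. For the second sum, note that $L=I$ and $\varepsilon^2=1/2$. Given $\bW$, the vector $\zeta$ thus has mean $\bW/\sqrt2$ and independent coordinates. Hence the second sum equals
\[
2\,\E\Big[\sum_{t=1}^T\zeta_t[a]\zeta_{t-1}[b]\,\Big|\,\bW\Big].
\]
For fixed $\theta$, $Y$ is a function of $(\bW,\omega)$. We can therefore use the tower property and apply Lemma \ref{lem:key} with each $H_{ab}$ a shift matrix. By the triangle inequality,
\begin{equation}\label{eq:fisher}
\mathcal F(Y)\le\Big(\sqrt{p\bReg}+4\sqrt{(p+q)\bReg}\Big)^2\le25(p+q)\bReg.
\end{equation}

\emph{Step 2: regret bounds estimation error.} Condition on $\theta$, $\omega$, $X_{1:t-1}$ and the coordinates of $X_t$ outside $S'$. Then $X_t[S']\sim\mathcal N(Z_{t-1}[S'],I)$ and
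\[
Z_t[S]=\psi_t(X_t[S'])+A[S,S']X_t[S']+\text{constant},
\]
where $\psi_t$ is the contribution of the controllers that observe part of $S'$. These controllers observe nothing in $S$, so $Y$ determines the function $\psi_t$. Let $\hat\theta_t(Y)$ be $-G(\psi_t)-A_0[S,S']$, with entries clipped to $[-\delta,\delta]$. Lemma \ref{lem:gain}, together with $e^{-x}\ge1-x$ and $|\hat\theta_t-\theta|^2\le4m\delta^2$, gives
\[
\sigma^{-q-2}\,\E|Z_t|^2\ge\E|\hat\theta_t-\theta|^2-\frac{2m\delta^2}{1-\sigma^2}\E|Z_{t-1}|^2.
\]
Put $\kappa=\sigma^{-q-2}+2m\delta^2/(1-\sigma^2)$. Summing over $t$ and using Lemma \ref{lem:vt} and \eqref{eq:fisher}, we find that every strategy satisfies
\[
\kappa\bReg\,\big(m\pi^2/\delta^2+25(p+q)\bReg\big)\ge m^2T.
\]
Thus $\liminf\Reg^*_T/\sqrt T\ge m/(5\sqrt{\kappa(p+q)})$. Let $\delta\to0$ and then $\sigma\to1$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:upper}}
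The controllers apply $U_t=-(A_0+\hat\theta_t)X_t+V_t$, where $V_t$ is a signal that is zero unless specified. Each entry $\hat\theta_t[a,b]$ is held and applied by one observer of $b$. It starts at zero, stays in $[-\rho,\rho]$, and is computed from observations up to time $t-1$. With $F_t=\theta-\hat\theta_t$, we have $|F_t|\le1/2$ and
\begin{equation}\label{eq:z}
Z_t=F_tZ_{t-1}+F_tW_{t-1}+V_t,
\end{equation}
where $W_{t-1}$ is independent of $(F_t,Z_{t-1})$. Since $\E|MW_t|^4\le3|M|^4$ for fixed $M$, and $3^{1/4}<4/3$,
\begin{align}
\|Z_t\|_4&\le\tfrac12\|Z_{t-1}\|_4+\tfrac23+\|V_t\|_4,\label{eq:l4}\\
\|X_{t+1}[a]\|_4&\le\|Z_t\|_4+\tfrac43.\label{eq:x4}
\end{align}
When $V_t=0$, we also have
\begin{equation}\label{eq:l2}
\E|Z_t|^2\le\E|F_t|^2+\tfrac14\E|Z_{t-1}|^2.
\end{equation}
Let $O^1$ be a largest observed set, and fix $h\in O^1$.

We learn a nonempty set $\Omega'$ of entries by a stochastic gradient rule, as in classical adaptive control \cite{grc}. Time is divided into rounds $j=1,2,\ldots$, and $\hat\theta$ is constant within a round. If round $j$ starts at time $\tau$, then at its end the holder of $(a,b)\in\Omega'$ adds
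\[
\tilde X[a]X_\tau[b]/(j+1)
\]
to its entry and clips the result to $[-\rho,\rho]$. If the holder observes $a$, then $\tilde X[a]=X_{\tau+1}[a]$.

Otherwise the holder will be controller 1, and the sample is forwarded to it. At a time $s\ge\tau+1$ reserved for $a$, an observer of $a$ applies $V_s=\frac14\chi_sX_{\tau+1}[a]e_h$, where $\chi_s$ is a fresh random sign drawn from $\omega$. Controller 1 uses
\begin{align}
\tilde X[a]&=4\chi_sX_{s+1}[h]\notag\\
&=X_{\tau+1}[a]+4\chi_s(F_sX_s+W_s)[h].\label{eq:fwd}
\end{align}
A round lasts two steps, plus one step for each forwarded coordinate. Each update then uses only observations made before the next round starts, as required.

\begin{lem}\label{lem:sg}
Suppose that $\|Z_t\|_4\le4$ at the step before the first round. Let $D_j$ be the part of $F_t$ on $\Omega'$ during round $j$. Let $\Delta$ be the part of $F_t$ that lies outside $\Omega'$ but in rows that meet $\Omega'$. Then $\|Z_t\|_4\le4$ in all rounds, and
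\[
\E|D_j|^2\le4\|\Delta\|_4^2+C|\Omega'|/j.
\]
\end{lem}
\begin{proof}
Induction with \eqref{eq:l4} and \eqref{eq:x4} gives $\|X_t[a]\|_4\le16/3$, $\|V_t\|_4\le4/3$ and $\|Z_t\|_4\le4$. So the matrix $M_j$ with entries $\tilde X[a]X_\tau[b]$ on $\Omega'$ satisfies $\E|M_j|^2\le C|\Omega'|$.

Condition on the states and signs before time $\tau$, and put $z=Z_{\tau-1}$. Because of the fresh sign, the last term of \eqref{eq:fwd} does not contribute to the mean of $M_j$. The conditional mean of $\tr(D_j^\tp M_j)$ is therefore
\begin{align*}
&\tr\big(D_j^\tp(D_j+\Delta)(I+zz^\tp)\big)\\
&\quad=|D_j|^2+|D_jz|^2+(D_jz)^\tp\Delta z\ge|D_j|^2-\tfrac14|\Delta z|^2.
\end{align*}
Clipping gives $|D_{j+1}|\le|D_j-M_j/(j+1)|$, and $\E|\Delta z|^2\le16\|\Delta\|_4^2$. Writing $y_j=\E|D_j|^2$, we obtain
\[
j(j+1)y_{j+1}\le(j-1)jy_j+8j\|\Delta\|_4^2+C|\Omega'|.
\]
Sum over $j$, and note that $y_1\le1/4$.
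\end{proof}

For part 1, give each entry in $\Omega$ to a controller that observes both of its coordinates, and take $\Omega'=\Omega$. No signals are sent, and $\Delta=0$. Lemma \ref{lem:sg} and \eqref{eq:l2} bound the regret by $C|\Omega|\log T$.

For part 2, we may treat all entries as unknown and, by part 1, assume $d'\ge1$. Let $T$ be large and $k=\lceil\sqrt{dT}\rceil$. Controller 1 holds the columns in $O^1$, and each other column is held by one of its observers. There are three phases.

\emph{Phase 1: columns outside $O^1$.} Keep $\hat\theta=0$, and follow each signal by a pause of $\lceil\log_2T\rceil$ steps. The signals below have $\|V_t\|_4=O(\sqrt k)$, so by \eqref{eq:l4} each pause restores $\|Z_t\|_4\le4$. For each $b\notin O^1$ in turn, apply $V_t=\sqrt k\,e_b$. Then
\[
X_{t+2}=\sqrt k\,\theta e_b+\theta(\theta X_t+W_t)+W_{t+1}.
\]
Next, for each $a$ in turn, an observer of $a$ applies $V_s=X_{t+2}[a]e_b$. The holder of column $b$ estimates $\theta[a,b]$ by $X_{s+1}[b]/\sqrt k$, clipped to $[-\rho,\rho]$. The error has $L^4$ norm at most $C/\sqrt k$. The error $\Delta_1$ on these $dd'$ entries thus satisfies $\|\Delta_1\|_4^2\le Cdd'/k$. The estimates are installed at the end of the phase.

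The expected signal energy is at most $2k+Cd$ per column, and the phase lasts $O(\log T)$ steps. By \eqref{eq:z}, its regret is at most $Cd'k+O(\log T)$.

\emph{Phase 2: rows outside $O^1$, columns in $O^1$.} Run $k$ rounds on these entries, forwarding the $d'$ coordinates outside $O^1$. Here $\Delta$ is a part of $\Delta_1$. By Lemma \ref{lem:sg}, the final mean square error is at most $Cdd'/k$, and the regret is at most $16k(d'+2)$.

\emph{Phase 3: rows and columns in $O^1$.} Run rounds on $O^1\times O^1$ until time $T$, restarting from $j=1$. Nothing is forwarded, and $\Delta$ is again a part of $\Delta_1$. In round $j$ we have $\E|F_t|^2\le Cdd'/k+Cd^2/j$. By \eqref{eq:l2}, the regret is at most $CTdd'/k+O(\log T)$.

The three phases together cost at most $Cd'\sqrt{dT}+O(\log T)$. \hfill$\blacksquare$

\section{The LQG Problem with Local State Feedback}

\subsection{System Model}
We return to general $B,Q,R$ and assume local state feedback. The optimal closed loop may now carry information between subsystems at no cost, so an unknown coupling may show up in local statistics.

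\begin{assum}\label{as:gen}
The pair $(A_0,B)$ is controllable. For each $i$, the rows of $B$ indexed by $O^i$ are not all zero. The derivative of $\theta\mapsto K(\theta)$ at $0$ is injective.
\end{assum}

For stable $F$, let $\Gamma_k(F)=F^k\sum_{j\ge0}F^j(F^j)^\tp$ be the stationary autocovariance at lag $k$. Put $F_0=A_0+BK(0)$.

\begin{defn}
A nonzero $v\in\mathbb{R}^m$ is a \emph{hidden direction} if, with $E=\sum_lv_lE_l$,
\[
\frac{d}{ds}\Gamma_k(F_0+sE)[a,b]\Big|_{s=0}=0
\]
for all $k\ge0$ and all jointly observed pairs $(a,b)$.
\end{defn}

\subsection{Main results}

\begin{theo}\label{th:gen}
Assume local state feedback and Assumption \ref{as:gen}, and let $\rho>0$ be small enough. If there is a hidden direction, then $\Reg^*_T=\Theta(\sqrt T)$. Otherwise $\Reg^*_T=O(\log^2T)$.
\end{theo}

Since $F=\Gamma_1\Gamma_0^{-1}$, the centralized problem has no hidden direction. The rate $\sqrt T$ in Theorem \ref{th:gen} is thus always due to decentralization.

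As an example, take $O^1=\{1\}$, $O^2=\{2\}$, $B=Q=I$, $R=rI$ with $r\ge0$, and
\[
A=\begin{bmatrix}0&\theta\\a&0\end{bmatrix}
\]
with $a$ known. Here $P$ is diagonal, Assumption \ref{as:gen} holds, and $F_0=\frac{ar}{1+r}e_2e_1^\tp$. If $ar=0$, the only autocovariance entry that moves to first order is $\Gamma_1[1,2]$, so the regret is $\Theta(\sqrt T)$. This includes $a=0$, $r>0$, where control effort is penalized. If $ar\ne0$, then $\Gamma_2[1,1]$ has derivative $ar/(1+r)$, and the regret is $O(\log^2T)$.

\subsection{Proof of Theorem \ref{th:gen}}
From now on, $c,C>0$ and $\gamma\in(0,1)$ denote constants that may depend on the model but not on $T$ or $\theta$. We take $T$ large.

\emph{Lower bound.} Restrict the parameter to a hidden direction, so that $m=1$ and $A=A_0+\theta E$. Use the prior of Lemma \ref{lem:vt} with $\delta=T^{-1/4}$. We may assume $\bReg\le\sqrt T$. Choose an entry of $K(\theta)$ with nonzero derivative at $0$. Let $b_0$ be its column, and let $Y$ consist of $\omega$ and all observations of the controller that observes $b_0$.

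Fix $\theta$. We have $\|L^{-1}\|\le C$ and $\E|\bZ|^2\le C\Reg_T(g,\theta)$. Let $\mathbf E$ have blocks $E$ on its subdiagonal and zeros elsewhere. Then
\begin{equation}\label{eq:score}
\Lambda=\bW^\tp\mathbf EL^{-1}\bZ+\bW^\tp\mathbf EL^{-1}\bW.
\end{equation}
The first term is a sum of martingale differences, with second moment at most $C\E|\bZ|^2$. For the second term, put
\[
\Phi=L^{-1}(L^{-1})^\tp,\qquad\dot\Phi=L^{-1}\mathbf E\Phi+(L^{-1}\mathbf E\Phi)^\tp.
\]
Thus $\dot\Phi$ is the derivative of $\Phi$ as $F$ moves in the direction $E$. Given $\bW$, the vector $\zeta$ has mean $\varepsilon L^\tp\bW$ and a constant covariance. Hence
\begin{equation}\label{eq:quad}
2\varepsilon^2\,\bW^\tp\mathbf EL^{-1}\bW=\E[\zeta^\tp\dot\Phi\zeta-\tr\dot\Phi\,|\,\bW].
\end{equation}
Indeed, the two sides differ by a constant, and both have mean zero because $\mathbf EL^{-1}$ is strictly lower triangular.

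Split $\dot\Phi$ into its entries at jointly observed pairs of coordinates, $\dot\Phi_{\rm loc}$, and the rest. The $(t+k,t)$ block of $\Phi$, with times numbered from $1$, is
\[
\Gamma_k(F)-F^{k+t}\Gamma_0(F)(F^t)^\tp.
\]
The derivative of the second term is $O(\gamma^{k+t})$. At a jointly observed pair, the derivative of the first term is $O(|\theta|\gamma^k)$. This is because it vanishes at $F_0$, the second derivatives of $\Gamma_k$ are $O(\gamma^k)$, and $|F-F_0|\le C|\theta|$. The variance of $\zeta^\tp\dot\Phi_{\rm loc}\zeta$ is therefore
\[
2|\dot\Phi_{\rm loc}|^2\le C(1+T\theta^2),
\]
and its mean is $\tr\dot\Phi$.

The rest of the quadratic form is a sum of at most $d^2$ terms $(\zeta^a)^\tp H_{ab}\zeta^b$, with $\|H_{ab}\|\le C$ and $(a,b)$ not jointly observed. In each term, at least one of $a,b$ is not observed by our controller. Apply Lemma \ref{lem:key} with that coordinate as $S$ and the other as $S'$. The conditional mean of the term given $Y$ then has second moment at most $C\E|\bZ|^2$. Combining these bounds with \eqref{eq:score} and \eqref{eq:quad}, and averaging over $\theta$, gives
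\[
\mathcal F(Y)\le C(1+T\delta^2+\bReg)\le C\sqrt T.
\]
By Lemma \ref{lem:vt}, every bounded estimator based on $Y$ has mean square error at least $c/\sqrt T$.

Now condition on $\theta$, $\omega$, $X_{1:t-1}$ and the coordinates of $X_t$ other than $b_0$. Then $X_t[b_0]\sim\mathcal N(z_t,1)$, where $\sum_t\E z_t^2\le\E|\bX|^2\le CT$. Only our controller reacts to $X_t[b_0]$ at time $t$. Lemma \ref{lem:gain} with $\sigma^2=1/2$ turns its control law into an estimate of $K(\theta)e_{b_0}$. The chosen entry of $K(\theta)$ has a Lipschitz inverse on $[-\delta,\delta]$. Clipping the estimate of that entry to its range and inverting gives an estimator $\hat\theta_t(Y)\in[-\delta,\delta]$. For every $u>0$, Markov's inequality yields
\begin{align*}
\bReg&\ge c\sum_t\E\big[e^{-z_t^2}(\hat\theta_t-\theta)^2\big]\\
&\ge ce^{-u}\sum_t\Big(\E(\hat\theta_t-\theta)^2-\frac{4\delta^2\E z_t^2}{u}\Big)\\
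&\ge e^{-u}(c-C/u)\sqrt T.
\end{align*}
A large constant $u$ proves the lower bound.

\emph{Signaling.} Both upper bounds use the following device. For small $\rho$, there is one norm in which all matrices $A(\theta)+BK'$ contract by a factor $\gamma$, where each column of $K'$ may be taken from a different $K(\vartheta)$ with $\vartheta\in[-\rho,\rho]^m$. The loop is therefore stable even if the controllers disagree about the parameter.

By Assumption \ref{as:gen}, there is an input $u_0$ with $(Bu_0)[O^i]\ne0$ for all $i$. A controller \emph{sends} a number $x$ by adding the pulse $xu_0$ to its action at some time $t$. Every controller can read $x$ from its next observation, with error at most $C(|X_t|+|W_t|)$. Each pulse is followed by a pause of $\lceil C_1\log T\rceil$ steps, with $C_1$ large. All our pulses have $L^4$ norm $O(T)$, so $\|X_t\|_4\le C$ outside the pauses.

\emph{The $O(\sqrt T)$ bound.} Use the gain $K(0)$, and put $\tilde F=A(\theta)+BK(0)$. Apply a pulse of size $T^{1/4}$ to each input coordinate in turn. The subsequent states give the entries of $T^{1/4}\tilde F^jB$, $1\le j\le d$, with errors bounded in $L^4$. The observers of these numbers send them one at a time. The regret so far is $O(\sqrt T)$.

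By controllability, for small $\rho$,
\[
\tilde F=[\tilde FB\ \cdots\ \tilde F^dB]\,[B\ \cdots\ \tilde F^{d-1}B]^\dagger,
\]
where $\dagger$ denotes the pseudo-inverse of a matrix of full row rank. The $E_l$ are linearly independent by Assumption \ref{as:gen}. So $\theta$ is a Lipschitz function of $(\tilde F^jB)_{j\le d}$. A least squares fit over $[-\rho,\rho]^m$ then gives each controller an estimate of $\theta$ with mean square error $O(T^{-1/2})$. From then on, each controller applies its own columns of the corresponding gain. Later noise is independent of the estimates, so this adds regret $O(T\cdot T^{-1/2})$.

\emph{The $O(\log^2T)$ bound.} Let $\phi(\theta,\vartheta)$ list the jointly observed entries of $\Gamma_k(A(\theta)+BK(\vartheta))$ for $0\le k\le\ell$. If no direction is hidden, then $\partial_\theta\phi(0,0)$ has a left inverse $J$ for some finite $\ell$. For small $\rho$, continuity of the derivative gives
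\begin{equation}\label{eq:newton}
\big|J\big(\phi(\theta,\vartheta)-\phi(\vartheta,\vartheta)\big)-(\theta-\vartheta)\big|\le\tfrac14|\theta-\vartheta|
\end{equation}
for all $\theta,\vartheta\in[-\rho,\rho]^m$.

In epoch $j=1,2,\ldots$ the controllers use the gain $K(\vartheta_j)$, with $\vartheta_1=0$. During the first $2^j+\ell$ steps, each entry of $\phi$ is estimated by its observer as an average of $2^j$ products. The averages are clipped to a fixed interval that contains all possible values, and they form a vector $\hat\phi$. Then
\[
J\big(\hat\phi-\phi(\vartheta_j,\vartheta_j)\big)=\sum_ih^i,
\]
where $h^i$ is bounded and known to controller $i$. That controller rounds $2^{j/2}h^i$ to a vector $\nu^i\in\mathbb{Z}^m$. In $m$ pulses, all controllers simultaneously send the entries of $\lambda\nu^i$, where $\lambda=C_2\sqrt{\log T}$. The plant adds the pulses, and each controller decodes $\nu=\sum_i\nu^i$ by rounding. It sets $\vartheta_{j+1}$ to the projection of $\vartheta_j+2^{-j/2}\nu$ onto $[-\rho,\rho]^m$.

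Consider first an ideal run in which every controller is handed the correct $\nu$. Given the past, with state $x$ at the start of the epoch, the first $2^j+\ell$ states form a stable Gaussian autoregression. Their covariances decay geometrically, so the conditional mean square error of $\hat\phi$ is at most $C(1+|x|^4)2^{-j}$. By \eqref{eq:newton},
\[
\|\vartheta_{j+1}-\theta\|_2\le\tfrac14\|\vartheta_j-\theta\|_2+C2^{-j/2}.
\]
Hence $\|\vartheta_j-\theta\|_2\le C2^{-j/2}$, and consequently $\E|\nu|^2\le C$.

Within the epoch, $U_t-K(\theta)X_t$ equals $(K(\vartheta_j)-K(\theta))X_t$ plus the pulses. Split $X_t$ into the responses to the new noise, the initial state and the pulses. The first has bounded conditional variance given $\vartheta_j$, so it contributes at most $C2^{-j}(2^j+\log T)$ to the regret. The second contributes at most $C$. The third, together with the pulses themselves, contributes at most $C\lambda^2$. There are $O(\log T)$ epochs, so the ideal run has regret $O(\log^2T)$.

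Finally, choose $C_3$ so that $\max_t|W_t|\le C_3\sqrt{\log T}$ with probability at least $1-T^{-6}$. The pulses are surely $O(\lambda\sqrt T)$. On this event, therefore, $|X_t|\le C\sqrt{\log T}$ outside the pauses, with $C$ independent of $C_2$. For large $C_2$ every decoding is then correct, and the actual run equals the ideal one. In all cases $\|X_t\|_4\le CT$, so the sum in \eqref{eq:regret}, before taking expectations, has $L^2$ norm $O(T^3)$. By the Cauchy--Schwarz inequality, the complementary event adds $O(1)$ to the regret. \hfill$\blacksquare$

\section{Concluding Remarks}
Substitutability lets a team apply a linear control law one sensor at a time. Learning that law depends on products of measurements, and a product cannot be split between sensors in the same way. In the problems studied here, a parameter that appears to first order only in such cross products raises the regret from polylogarithmic to order $\sqrt T$, however the controllers signal.

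Our upper bounds assume a known horizon and a small parameter set, and we have not determined the best constant in Corollary \ref{cor:dim}. We also leave open whether $\log^2T$ can be replaced by $\log T$ in Theorem \ref{th:gen}, and what the criterion becomes under noisy output feedback.

\end{document}
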